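# Learned, Lost, Regained: How Data Diversity Selects Induction Heads over the Whole Course of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawata et al. showed that, after one gradient step on each weight matrix, a single-layer transformer solves a copying task with an induction head or with a positional shortcut, according to the "max-sum ratio" of the training lengths. We determine what the same model does when all of its weights are trained together, by gradient flow on the population cross-entropy, from zero initialization until the loss is doubly exponentially small. Let $K$ be the number of triggers, and let the vocabulary be polynomially larger than the other parameters. The trained model generalizes out of distribution if the data contain at least $(1+o(1))K$ distinct lengths, and takes the shortcut if they contain at most $(1-o(1))K$, whatever the max-sum ratio. Near this threshold we find the competing weights in closed form, up to additive error $o(1)$. We also prove that the model can generalize, relapse into the shortcut, and then recover, and we find the sharp threshold for the relapse. For lengths uniform on $[M,2M)$, the final model generalizes from $M\sim K$ on, whereas the model generalizes throughout training only from $M\sim\frac13K\log_2K$ on.

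## 1 Introduction

An attention head can find a token by its content or by its location. The standard example of the first kind is the *induction head* [E+21, O+22], which looks for an earlier copy of the current token and returns its successor. When the answer sits at a predictable place in every training sequence, a *positional shortcut* fits the data equally well. The training loss cannot tell the two apart, yet only the induction head survives a change in the layout of the input.

**Motivation.** Kawata et al. [K+25] isolated this competition in a trigger-output task based on [B+23]. With $K$ triggers, they proved that the induction head wins when a statistic $R$ of the length distribution, the max-sum ratio, lies below a threshold of order $1/K$. They also proved that generalization fails above a threshold of the same order. Their training procedure is one gradient step on the value matrix followed by one on the key-query matrix. It therefore identifies the mechanism favored by the first gradient, and leaves open whether that mechanism keeps its lead.

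> *Which algorithm does the transformer implement once it has fitted the data, and which algorithms does it pass through on the way?*

### 1.1 Our Contributions

**Joint training.** We keep the data, architecture, loss and initialization of [K+25], and run gradient flow on both matrices at once. No entry is frozen and neither softmax is linearized.

**Main findings.** Let $\mathcal S$ be the set of lengths that occur in training.

- *The trained model counts lengths.* The induction head prevails if $|\mathcal S|\ge(1+o(1))K$, and the shortcut prevails if $|\mathcal S|\le(1-o(1))K$ (Theorem 1). The frequencies of the lengths enter only through logarithmic corrections, which we compute exactly (Theorem 2).
- *Generalization is not monotone in time.* A max-sum ratio of order $1/K$ can give early generalization that is later lost. A third measure of diversity gives the sharp threshold for this relapse (Theorem 3). The relapse already occurs for uniformly distributed lengths (Corollary 4).
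- *Long contexts may be rare.* The one-step criterion calls for an average forward cost of order $K^2$ per sample. Under joint training, an arbitrarily small power of $K$ suffices (Section 3.4).

### 1.2 Related Works

The formation of induction heads has been analyzed in [B+23, NDL24, CSWY24]. Competition between circuits is studied in [WYEW24], for a target mixing an $n$-gram with an induction component, and in [GCR26, MPZH26]. Positional and semantic attention are compared in [CBKZ24, U+26]. Empirically, in-context learning can be transient [S+23], and delayed generalization has been attributed to the norm efficiency of circuits [V+23]. Max-margin theory [TLTO23, VDT24] describes limiting directions of attention under a fixed readout. Such norm comparisons suggest the location of our first threshold, but they do not describe the relapse.

Two recent papers are closest in technique. Vashisht and Ramaswamy [VR26] use symmetry to reduce joint population flow to one value scalar and one attention scalar. Varre, Rofin and Flammarion [VRF26] prove order preservation and polarization in a model with a single attention vector. We use both ideas, for a growing number of attention vectors coupled through shared weights. To our knowledge, [K+25] is the best previous result on this task. Our proofs are self-contained.

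## 2 Problem Setting

**Notations.** Asymptotics refer to $N\to\infty$, and all statements are for sufficiently large $N$. The letter $C$ and the notation $O(\cdot)$, $\asymp$ hide absolute constants. Error terms are uniform over times, lengths and sequences. We write $\|\cdot\|_\infty$ for the largest absolute entry.

### 2.1 Data Generating Process

The vocabulary $[N]$ consists of $K$ *triggers* and $N-K$ *ordinary* tokens. The context length is at most $L$.

**Definition 1 (Data, following [K+25]).** Let $\ell_1,\ell_2\ge1$ and $T=\ell_1+\ell_2+3\le L$. A sequence of shape $(\ell_1,\ell_2)$ is
$$z_{1:T}=(\ell_1\text{ ordinary tokens},\ w,\ o,\ \ell_2\text{ ordinary tokens},\ w),$$
where $w$ is a trigger and the ordinary token $o$ is the label. A *training sequence* has shape $(\ell,\ell)$ with probability $q_\ell$. Its trigger, label and remaining tokens are independent and uniform.

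Let $\mathcal S$ be the support of $q$, and put $M=\min\mathcal S$ and $T_\ell=2\ell+3$. In training, the label always occupies the middle position $\ell+2$. Define
$$\omega_\ell=\frac{q_\ell/\ell}{\max_m q_m/m}\in(0,1],\qquad R=\Big(\sum_{\ell\in\mathcal S}\omega_\ell\Big)^{-1}.$$
This $R$ is the max-sum ratio of [K+25].

A sequence is *generic* if its ordinary tokens are pairwise distinct. A random sequence of any shape is generic with probability $1-O(L^2/N)$.

**Definition 2.** A model *generalizes out of distribution (OOD)* if the label is its unique most likely output on every sequence of every shape. It is *accurate* if this holds on every generic sequence of every shape. A length $\ell\in\mathcal S$ is *captured* if the model ranks the middle token $z_{\ell+2}$ above the label on every generic sequence with $T=T_\ell$ and $|\ell_1-\ell|\ge2$.

### 2.2 Joint Training of a Single-layer Transformer

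The embedding $x_j\in\mathbb R^{L+2N}$ concatenates the one-hot codes of $j$, $z_j$ and $z_{j-1}$. The last block is zero for $j=1$. We call the coordinates $\mathrm{pos}\,j$, $\mathrm{cur}\,u$ and $\mathrm{prev}\,u$. The model is
$$\hat\sigma_j=x_j^\top W_{KQ}\,x_T,\qquad \hat\pi=\mathrm{Softmax}(\hat\sigma),\qquad p=\mathrm{Softmax}\Big(W_V\sum_{j\le T}\hat\pi_jx_j\Big).$$
With $\mathcal L=\mathbb E[-\log p_o]$, training is the flow
$$\dot W_V=-\nabla_{W_V}\mathcal L,\qquad \dot W_{KQ}=-\nabla_{W_{KQ}}\mathcal L,\qquad W_V(0)=0,\quad W_{KQ}(0)=0.$$

**Assumption 1 (Scaling).** Fix $0<\kappa_0\le\kappa\le\kappa_*$, where $\kappa_*$ is a sufficiently small absolute constant, and put $P=N^\kappa$. We assume
$$K,\ L,\ \max_{\ell\in\mathcal S}q_\ell^{-1}\le P,\qquad K,\ M\ge N^{\kappa_0}.$$

This assumption is in force throughout. We follow the flow up to the time $t_{\max}=\exp(\exp(N^{\kappa_0/4}))$.

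## 3 Main Result: Sharp Transitions Between Mechanisms

The two mechanisms correspond to the entries
$$d=W_{KQ}[\mathrm{prev}\,w,\ \mathrm{cur}\,w],\qquad a_\ell=W_{KQ}[\mathrm{pos}\,(\ell+2),\ \mathrm{pos}\,T_\ell].$$
By symmetry, the *induction weight* $d$ is the same for every trigger $w$. There is one *shortcut weight* $a_\ell$ for each length. Put $\bar a=\max_\ell a_\ell$.

### 3.1 Shortcut vs. Induction Head after Training

Let $v_t\ge0$ solve $Nv_t+e^{v_t}-1=t$. Thus $v_N\to1$, and $v_t\sim\log t$ for $t\ge N^2$.

**Theorem 1 (Final threshold).** *For $t\in[N^2,t_{\max}]$, the loss is $(1+o(1))N/t$. Moreover, there is an absolute constant $C_0$ with the following property. Fix $\nu\in(0,1]$, and let $t\in[N,t_{\max}]$ satisfy $Nv_t^2\ge P^{C_0/\nu}$.*

1. *If $|\mathcal S|\ge(1+\nu)K$, the model generalizes OOD at time $t$.*
2. *If $|\mathcal S|\le(1-\nu)K$, then for every $\ell\in\mathcal S$ the model outputs $z_{\ell+2}$ on every sequence of length $T_\ell$ in which this token is ordinary.*

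**Remark 1.** The condition on $t$ always holds once $\log t\ge P^{C_0/\nu}$, which is long before $t_{\max}$. It holds for all $t\ge N$ if $\kappa\le\nu/(2C_0)$. We take $\kappa_*\le1/(2C_0)$, so that $2K$ lengths always suffice from time $N$ on.

The next theorem resolves the critical window.

**Theorem 2 (Closed form).** *Suppose $|\mathcal S|\le2K$. Let $G$ be the geometric mean of $(q_\ell T_\ell)_{\ell\in\mathcal S}$, and put*
$$D_t=\log\Big(\tfrac12\big(1+|\mathcal S|/K\big)\,G\,N v_t^2\Big).$$
*For all $t\in[N,t_{\max}]$ and $\ell\in\mathcal S$,*
$$d=\frac{|\mathcal S|}{|\mathcal S|+K}\,D_t+o(1),\qquad a_\ell=\frac{K}{|\mathcal S|+K}\,D_t+\log\frac{q_\ell T_\ell}{G}+o(1).$$
*The model is accurate if $d\ge\bar a+2$, and the length $\ell$ is captured if $a_\ell\ge d+2$.*

### 3.2 Shortcut vs. Induction Head during Training

**Definition 3.** For $f\in(0,1)$, the *logarithmic diversity* of $q$ is
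$$\Lambda_f=\sum_{\ell\in\mathcal S}\log\frac1{1-(1-f)\,\omega_\ell}.$$

**Theorem 3 (Relapse threshold).** *Suppose $\max\mathcal S=M^{1+o(1)}$. Let $f\to0$ with $f=N^{-o(1)}$, and fix $\nu>0$.*

1. *If $R\le1/(5K)$, the model is accurate for all sufficiently small $t>0$.*
2. *If $\Lambda_f\ge(\frac23+\nu)K\log M$, the model is accurate at every $t\in(0,t_{\max}]$.*
3. *If $\Lambda_f\le(\frac23-\nu)K\log M$, and only $o(K)$ lengths have $\omega_\ell>1-\sqrt f$, then some length is captured at a time $t=o(N)$.*

Part 1 is the continuous-time counterpart of the positive result of [K+25], and its constant is not optimized. For uniform lengths, the theorems combine into a phase diagram.

**Corollary 4 (Uniform lengths).** *Let $q$ be uniform on $\{M,\dots,2M-1\}$, and fix $\nu\in(0,1)$.*

1. *If $M\le(1-\nu)K$, every length is captured throughout $[N,t_{\max}]$.*
2. *If $(1+\nu)K\le M\le\frac{1-\nu}3K\log_2K$, then at some time $t=o(N)$ at least $\chi K$ lengths are captured simultaneously, where $\chi=\chi(\nu,\kappa_0)>0$. The model is accurate throughout $[N,t_{\max}]$. If $M\ge8K$, it is also accurate for all small $t>0$.*
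3. *If $M\ge\frac{1+\nu}3K\log_2K$, the model is accurate throughout $(0,t_{\max}]$.*

**Example 1.** Take $M=BK$ for any fixed integer $B\ge8$. Then $R\le1/(BK\log2)$, so for large $B$ the data lie well inside the generalizing regime of the one-step theory. Under joint training the model first generalizes, then fails on a constant fraction of the lengths, and finally generalizes again.

### 3.3 Origin of the Two Thresholds

The analysis starts from an exact identity.

**Lemma 5 (Conservation law).** *At all times, $Kd=\sum_{\ell\in\mathcal S}a_\ell$.*

Both mechanisms receive the same total weight. The induction head divides it equally among $K$ triggers, while the shortcut divides it among $|\mathcal S|$ lengths in proportions that change over time.

The rest of this subsection is informal. After a change of time, the dominant terms of the flow are
$$a_\ell'\approx q_\ell\,\alpha_\ell(1-\alpha_\ell),\qquad \alpha_\ell\approx\frac{e^{a_\ell+d}}{T_\ell+e^{a_\ell+d}},$$
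where $\alpha_\ell$ is the attention paid to the label. There are three phases.

- **Linear growth.** At first $a_\ell\propto\omega_\ell$, so $\bar a/d\approx RK$. This is the regime of [K+25].
- **Concentration.** While attention is diffuse, $a_\ell\approx-\log(1-\omega_\ell\tau)$ for a common clock $\tau$. The leading shortcut blows up at $\tau=1$, when $d\approx\Lambda_f/K$. It jumps to about $2\log M-2d$, which exceeds $d$ exactly when $d<\frac23\log M$.
- **Equalization.** Once attention saturates, a larger shortcut receives an exponentially smaller gradient. The differences $a_\ell-a_m$ stabilize while the weights keep growing, so $d/a_\ell$ approaches $|\mathcal S|/K$.

The proof has to control one more competitor. Position $\ell+3$ carries the label in its previous-token block, and is initially just as useful as position $\ell+2$. We call it the *echo*.

### 3.4 Context Length and Data Design

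Under the constraint $R\le1/K$, the smallest possible forward cost $\mathbb E[\ell^2]$ is $K(K+1)/2$, attained by $q_\ell\propto\ell$ on $[K]$ [K+25]. Training to small loss removes this tradeoff.

**Example 2.** Fix a small $b>0$. Let $K=\lfloor P^{1/4}\rfloor$ and $M=\lceil K^b\rceil$. Give mass $K^{-4}$ to each of $M+1,\dots,M+2K$, and the remaining mass to $M$. Then $R=1-o(1)$ and $\mathbb E[\ell^2]\sim K^{2b}$. By Theorem 1, the model generalizes OOD throughout $[N,t_{\max}]$.

Linear weights retain a different advantage.

**Example 3.** Let $q_\ell\propto\ell$ on $\{M,\dots,2M-1\}$, so that $\Lambda_f=M\log(1/f)$. If $M/K\to\infty$, Theorem 3(2) applies with $\log(1/f)=\max\{\log\log N,\ (K/M)\log M\}$. The model is then accurate at all times, without the factor $\log K$ that uniform weights require.

## 4 Conclusion

Three different statistics govern algorithm selection in this task. The max-sum ratio describes the start of training, the logarithmic diversity decides whether the shortcut takes over on the way, and the number of lengths decides the outcome.

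The results are asymptotic. They concern population gradient flow with equal learning rates, a large vocabulary, and times up to $t_{\max}$. We have not treated finite samples, adaptive optimizers, or the limit $t\to\infty$ at fixed $N$. It would also be interesting to find the analogue of Lemma 5 when a first layer must learn the previous-token embedding.

## References

- [B+23] A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, L. Bottou. Birth of a transformer: A memory viewpoint. NeurIPS 2023.
- [CBKZ24] H. Cui, F. Behrens, F. Krzakala, L. Zdeborová. A phase transition between positional and semantic learning in a solvable model of dot-product attention. NeurIPS 2024.
- [CSWY24] S. Chen, H. Sheen, T. Wang, Z. Yang. Unveiling induction heads. arXiv:2409.10559.
- [E+21] N. Elhage et al. A mathematical framework for transformer circuits. Transformer Circuits Thread, 2021.
- [GCR26] C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.
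- [K+25] R. Kawata, Y. Song, A. Bietti, N. Nishikawa, T. Suzuki, S. Vaiter, D. Wu. From shortcut to induction head: How data diversity shapes algorithm selection in transformers. arXiv:2512.18634.
- [MPZH26] T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875.
- [NDL24] E. Nichani, A. Damian, J. D. Lee. How transformers learn causal structure with gradient descent. ICML 2024.
- [O+22] C. Olsson et al. In-context learning and induction heads. Transformer Circuits Thread, 2022.
- [S+23] A. Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS 2023.
- [TLTO23] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
- [U+26] F. Urrutia et al. Positional versus symbolic attention heads. arXiv:2605.31558.
- [V+23] V. Varma et al. Explaining grokking through circuit efficiency. arXiv:2309.02390.
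- [VDT24] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.
- [VR26] R. Vashisht, H. G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776.
- [VRF26] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- [WYEW24] M. Wang, R. Yu, W. E, L. Wu. How transformers get rich: Approximation and dynamics analysis. arXiv:2410.11474.

## A Preliminaries

Put
$$n=N-K,\qquad \eta=N^{-1/4},\qquad \varepsilon=K^{-1}+M^{-1},\qquad \zeta=N^{-\kappa_0/2}.$$
Since $\kappa_*$ is small, every fixed power of $P$ that appears in Appendix B is $o(1/\eta)$.

**Gradients and symmetry.** The loss is smooth and nonnegative, so the flow exists for all time. With $\bar x=\sum_j\hat\pi_jx_j$, the chain rule gives
$$\dot W_V=\mathbb E\big[(e_o-p)\bar x^\top\big],\qquad \dot W_{KQ}=\mathbb E\Big[\sum_jg_j\,x_jx_T^\top\Big],\tag{A.1}$$
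where
$$g_j=\hat\pi_j\sum_i\hat\pi_i(r_j-r_i),\qquad r_j=(e_o-p)^\top W_Vx_j.$$
Permuting the triggers, or the ordinary tokens, is an isometry of parameter space that preserves the loss and the initial point. It therefore fixes the whole trajectory.

**Proof of Lemma 5.** In a training sequence, $z_{j-1}=z_T$ holds exactly when $j=\ell+2$. By (A.1), the derivatives of $\sum_wW_{KQ}[\mathrm{prev}\,w,\mathrm{cur}\,w]=Kd$ and of $\sum_\ell a_\ell$ both equal $\mathbb E[g_{\ell+2}]$. Both sums start at zero. ∎

**Output logits.** By symmetry, there are scalars $v(t),\tilde v(t)$ such that, for every ordinary $u$,
$$(W_Vx_j)_u=b_j+v\,\mathbb 1[z_j=u]+\tilde v\,\mathbb 1[z_{j-1}=u],\tag{A.2}$$
with $b_j$ independent of $u$. By (A.1), the trigger rows of $W_V$ are nonpositive and each column sums to zero. If one ordinary token has a strictly larger logit than all other ordinary tokens, its logit is therefore positive, and it is the model's output.

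**Attention scores.** Define
$$A_{\ell j}=W_{KQ}[\mathrm{pos}\,j,\mathrm{pos}\,T_\ell],\qquad B_j=\sum_mA_{mj},\qquad A^{\rm trg}_\ell=A_{\ell,\ell+1}+A_{\ell,T_\ell}.$$
Then $a_\ell=A_{\ell,\ell+2}$, and $c_\ell:=A_{\ell,\ell+3}$ is the echo weight. We have $\dot A_{\ell j}=q_\ell\,\mathbb E[g_j\mid\ell]$ and $\sum_jA_{\ell j}=0$. Also $A_{\ell j}=0$ for $j>T_\ell$.

Call an entry of $W_{KQ}$ *minor* if its row or column belongs to an ordinary token. Take any sequence of shape $(\ell_1,\ell_2)$, and set $\ell=(T-3)/2$. Quantities indexed by $\ell\notin\mathcal S$ are read as zero. The score $\hat\sigma_j$ is the sum of at most nine minor entries and of
$$\sigma_j=A_{\ell j}+\frac{B_j}K+\Big(d+\frac{a_\ell}K\Big)\mathbb 1[j=\ell_1+2]+\frac{A_\ell^{\rm trg}+\sum_mA^{\rm trg}_m}K\,\mathbb 1[z_j=z_T].\tag{A.3}$$
Indeed, each trigger has probability $1/K$, so (A.1) and symmetry give
$$W_{KQ}[\mathrm{pos}\,j,\mathrm{cur}\,w]=B_j/K,\qquad W_{KQ}[\mathrm{prev}\,w,\mathrm{pos}\,T_\ell]=a_\ell/K,$$
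$$W_{KQ}[\mathrm{cur}\,w,\mathrm{pos}\,T_\ell]=A^{\rm trg}_\ell/K,\qquad W_{KQ}[\mathrm{cur}\,w,\mathrm{cur}\,w]=\sum_mA^{\rm trg}_m/K.$$

On training sequences, $\sigma_j=\sigma_{\ell j}$ depends only on $\ell$ and $j$. Let $\pi_\ell=\mathrm{Softmax}(\sigma_{\ell\,\cdot})$, and put
$$\alpha_\ell=\pi_{\ell,\ell+2},\quad\beta_\ell=\pi_{\ell,\ell+3},\quad\gamma_\ell=1-\alpha_\ell-\beta_\ell,\quad J=\sum_\ell q_\ell\alpha_\ell,\quad\tilde J=\sum_\ell q_\ell\beta_\ell.$$
Finally, define
$$\lambda=\frac n{n+e^v},\qquad s(t)=\int_0^t\lambda v\,dt,\qquad\rho=\frac{\tilde v}v,\qquad\theta=\max(1-\rho,0).$$
A prime denotes the derivative with respect to the clock $s$.

## B Reduced Dynamics

### B.1 Estimates Valid at All Times

**Proposition 6.** *For $0<t\le t_{\max}$, we have $v>0$ and the following estimates.*

*(a) The value weights satisfy*
$$\dot v=\frac{J+O(\eta)}{n+e^v},\qquad\dot{\tilde v}=\frac{\tilde J+O(\eta)}{n+e^v},\qquad\Big(\frac{nv^2}2\Big)'=J+O(\eta).\tag{B.1}$$
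*Here $J\ge1/(CL)$ and $-o(1)\le\rho\le1+o(1)$. On training sequences, $p_o/(1-p_o)=(1+o(1))e^v/n$.*

*(b) For $\ell\in\mathcal S$,*
$$a_\ell'=(1+O(\zeta))\,q_\ell\,\frac{e^{a_\ell+d}\,(T_\ell+\theta e^{c_\ell})}{(T_\ell+e^{a_\ell+d}+e^{c_\ell})^2},\tag{B.2}$$
$$c_\ell'=q_\ell\beta_\ell\big(\rho\gamma_\ell-(1-\rho)\alpha_\ell+O(\eta)\big),\qquad c'_\ell\le Ce^{-d}a_\ell'.\tag{B.3}$$

*(c) We have $-C\varepsilon a_\ell\le c_\ell\le(1+\varepsilon)a_\ell$ and $1-\alpha_\ell\le P^8/s$. Moreover,*
$$\bar a+d\le12\log(1+CLs)=O(N^{\kappa_0/4}).\tag{B.4}$$

*(d) On every sequence of every shape,*
$$\hat\sigma_j=d\,\mathbb 1[j=\ell_1+2]+a_\ell\mathbb 1[j=\ell+2]+c_\ell\mathbb 1[j=\ell+3]+O\big(\varepsilon(\bar a+d)\big).\tag{B.5}$$
*The same holds for $\sigma_j$. The error is $O(\zeta)$.*

**Proof.** Consider the following conditions, imposed for all $\ell\in\mathcal S$.

- **(H1)** Minor entries have absolute value at most $\eta$, and $(1-\alpha_\ell)\|W_V\|_\infty\le\eta$.
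- **(H2)** On every training sequence, $\varphi:=(W_Vx_{\ell+2})_k-b_{\ell+2}\le4\log P$ for every trigger $k$.
- **(H3)** We have $a_\ell+d\ge-1$, and $|\sigma_{\ell j}-(a_\ell+d)\mathbb 1[j=\ell+2]-c_\ell\mathbb 1[j=\ell+3]|\le1$ for all $j\le T_\ell$.
- **(H4)** $\beta_\ell\le(1+\frac1{4K})\alpha_\ell$.
- **(H5)** $\tilde J\le\big(1+\eta-P^{-3}\min(s,1)\big)J$.

They hold strictly at $t=0$. Suppose that they hold on $[0,t_*]$, where $0<t_*\le t_{\max}$. We prove (a)–(d) on $(0,t_*]$, and show that the conditions are strict at $t_*$. The proposition then follows by continuity.

Conditions (H3) and (H4) give $\alpha_\ell\ge1/(CT_\ell)$, hence $J\ge1/(CL)$. We drop the index $\ell$ when it is clear.

**Step 1: the value matrix.** By (H1), $\hat\pi_j=(1+O(\eta))\pi_j$ on training sequences, and the output logits are within $O(\eta)$ of $W_Vx_{\ell+2}$. By (A.2) and (H2), for ordinary $u\ne o$ and triggers $k$,
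$$1-p_o=(1+O(\eta))\lambda,\qquad p_u=(1+O(\eta))\frac\lambda n,\qquad p_k=(1+O(\eta))\frac{\lambda e^\varphi}n.\tag{B.6}$$
The formula for $p_o/(1-p_o)$ follows in the same way.

Let $m_u=\sum_j\hat\pi_j\mathbb 1[z_j=u]$. For distinct ordinary tokens $u,u'$,
$$\dot v=\mathbb E\big[(\mathbb 1[o=u]-p_u-\mathbb 1[o=u']+p_{u'})\,m_u\big].$$
Given $o$, a specified ordinary token appears outside position $\ell+2$ with probability at most $L/n$. Hence the event $o=u$ contributes $\frac\lambda n(J+O(\eta))$, and its complement contributes $O(\lambda L/n^2)$. The same computation applies to $\tilde v$. This proves (B.1). In particular, $v$ increases, $v\le\log(1+2t)$, and
$$\frac s{CL}\le\frac{nv^2}2\le2s.\tag{B.7}$$
Every entry of $\dot W_V$ is $O(P^4\lambda/n)$, so $\|W_V\|_\infty\le CP^5v$.

We next improve (H2). Fix a training sequence with length $\ell$ and trigger $w$, and let $x=x_{\ell+2}$. Fix an ordinary token $u$ other than its label. Taking the expectation over a fresh sequence,
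$$\dot\varphi=\mathbb E\big[(p_u-\mathbb 1[o=u]-p_k)\langle\bar x,x\rangle\big],\qquad0\le\langle\bar x,x\rangle\le3.$$
With probability at least $P^{-2}$, the fresh sequence has the same $\ell$ and $w$. It then has the same $\varphi$, and $\langle\bar x,x\rangle\ge1/(CL)$. Thus $\dot\varphi\le\frac\lambda n\big(C-e^\varphi/(CP^3)\big)$. It follows that $e^\varphi=O(P^3)$, and (H2) is strict.

By (B.1), $d\tilde v/dv=\tilde J/J+O(L\eta)$. For $s\ge1$, (B.1) and (B.7) also give $v-v|_{s=1/2}\ge v/(CL)$. Integrating and using (H5), we obtain
$$-O(L\eta)\le\rho\le1+O(L\eta),\qquad\text{and}\qquad1-\rho\ge P^{-5}\ \text{ for }s\ge1.\tag{B.8}$$
This proves (a).

**Step 2: the attention gradient.** The entries of $e_o-p$ sum to zero, so we may subtract $b_j$ from every coordinate of $W_Vx_j$ when computing $r_j$. The trigger coordinates then contribute $O(KP^4\lambda\|W_V\|_\infty/n)=O(\eta\lambda v)$. By (A.2) and (B.6),
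$$r_j=\lambda v\big(\mathbb 1[z_j=o]+\rho\,\mathbb 1[z_{j-1}=o]+O(\eta)\big).$$
The label occurs a second time with probability at most $L/n\le\eta$. Put $\bar r_{\ell+2}=1$, $\bar r_{\ell+3}=\rho$, and $\bar r_j=0$ otherwise. Then
$$A_{\ell j}'=q\,\pi_j\sum_{i\ne j}\pi_i\big(\bar r_j-\bar r_i+O(\eta)\big).\tag{B.9}$$
This contains the first formula of (B.3).

For $s\le1$, (B.9) shows that $a,c,d=O(1)$, so $\gamma\ge\frac12$ by (H3). For $s\ge1$, we have $\theta\ge P^{-5}$ by (B.8). Put $\delta=P^5\eta=o(1/K)$. In both cases, (B.9) yields
$$a'=(1+O(\delta))\,q\alpha(\gamma+\theta\beta)\ge\frac{q(1-\alpha)}{CP^6},\tag{B.10}$$
$$c'\le(1+O(\delta))\,q\beta\gamma\le(1+O(\delta))\frac\beta\alpha\,a'\le\Big(1+\frac1{2K}\Big)a'.\tag{B.11}$$
The last inequality uses (H4). In particular, every $a_\ell$ and $d$ increase.

For $j\notin\{\ell+2,\ell+3\}$, we have $\pi_j\le C\gamma/T_\ell$, and so
$$|A'_{\ell j}|\le Cq\pi_j\alpha\le Ca'/M.$$
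Likewise $c'\ge-Cq\beta\alpha$. Whenever $c\le0$, we have $\beta\le C\gamma/M$, and hence $c'\ge-Ca'/M$. Integration gives
$$|A_{\ell j}|\le\frac{Ca_\ell}M\quad(j\ne\ell+2,\ell+3),\qquad-\frac{Ca_\ell}M\le c_\ell\le\Big(1+\frac1{2K}\Big)a_\ell.\tag{B.12}$$

**Step 3: growth and saturation.** Since $\sum_jA_{\ell j}=0$,
$$(a+c)'\le Cq\alpha\gamma\le CqL\,e^{-a-d}.$$
By (B.12) and Lemma 5, we have $a+c\in[a/2,3a]$ and $K^{-1}\sum_\ell(a_\ell+c_\ell)\in[d/2,3d]$. Both quantities therefore satisfy $y'\le CLe^{-y/3}$, which gives $y\le3\log(1+CLs)$. Together with $s\le CLn\log^2(1+2t_{\max})$, this proves (B.4).

By (B.12), $|B_j|/K\le3\bar a/K+Cd/M$, and the last term of (A.3) is $O(d/M)$. This proves (B.5) for $\sigma_j$, and makes (H3) strict. Substituting into (B.10) and (B.11) gives (B.2) and the rest of (B.3).

Consider a minor entry indexed by the ordinary token $u$. By (A.1), its time derivative is bounded in absolute value by $\mathbb E\sum_j|g_j|I_j(u)$, where $I_j(u)$ is the indicator of $z_j=u$, of $z_{j-1}=u$, or of $z_{T-1}=u$. This bound does not depend on $u$, and $\sum_uI_j(u)\le1$. Also $\sum_j|g_j|\le C\lambda v(1-\alpha)$. By (B.10), every minor entry is therefore bounded by
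$$\frac Cn\int_0^s\sum_\ell q_\ell(1-\alpha_\ell)\,ds\le\frac{CP^6Kd}n.$$
This is both $o(\eta)$ and $O(\varepsilon d)$, which completes (d).

Next,
$$\frac{1-\alpha}\alpha\asymp T_\ell e^{-a-d}+e^{c-a-d}.$$
Over any time interval, $a$ and $d$ increase, while $c-a$ increases by at most $\bar a/K=o(1)$ by (B.11). Hence $1-\alpha$ is at most $C$ times any of its earlier values. Integrating (B.10) gives $a\ge s(1-\alpha)/(CP^7)$. Since $a=o(P)$, we get $1-\alpha\le P^8/s$, which completes (c). By (B.7),
$$(1-\alpha)\|W_V\|_\infty\le CP^5\min(1,P^8/s)\sqrt{s/n}\le CP^9/\sqrt n=o(\eta).$$
Thus (H1) is strict.

**Step 4: the label stays ahead of its echo.** Let $\Delta_\ell=\log(\alpha_\ell/\beta_\ell)$. By (B.12),
$$B_{\ell+2}-B_{\ell+3}\ge a_\ell-c_\ell-a_{\ell+1}-CKd/M,\qquad(1+1/K)(a_\ell-c_\ell)+a_\ell/K\ge0.$$
So (A.3) gives
$$\Delta_\ell\ge d-\frac{a_{\ell+1}}K-\frac{Cd}M.\tag{B.13}$$
Put $\xi=M^{-1/2}$. Call $\ell\in\mathcal S$ *exceptional* if $a_{\ell+1}>(1-\xi)Kd$. Every other length has $\Delta_\ell\ge\xi d/2$. By Lemma 5, at most one length is exceptional.

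Suppose that $\ell$ is exceptional, and let $m=\ell+1$. Lemma 5, (B.4) and (B.13) give
$$d\le\frac{2\bar a}K=o(1),\qquad a_\ell\le2\xi a_m=o(1),\qquad\Delta_m\ge\frac d2,\qquad\Delta_\ell\ge-\frac{Cd}M=-o(1/K).$$
In particular, (H4) is strict for every length.

We claim that $q_m>q_\ell$. By monotonicity, $a_\ell$, $c_\ell$ and $d$ have been $o(1)$ at all earlier times. Throughout that period, $a_\ell'\asymp q_\ell/T_\ell$ and $a_m'\le Cq_me^{a_m}/T_m$. If $q_m\le q_\ell$, then $1-e^{-a_m}\le Ca_\ell=o(1)$. This forces $a_m\le Ca_\ell\le C\xi a_m$, which contradicts $a_m>0$.

Since $\alpha_\ell\asymp1/T_\ell$ and $\alpha_m\ge1/(CT_m)$, the claim gives $q_\ell\alpha_\ell\le Cq_m\alpha_m$. Consequently,
$$q_\ell(\alpha_\ell-\beta_\ell)+q_m(\alpha_m-\beta_m)\ge\frac{q_m\alpha_md}4-\frac{Cq_\ell\alpha_\ell d}M\ge\frac{(q_\ell\alpha_\ell+q_m\alpha_m)\,d}C.$$
Whether or not an exceptional length exists, summing over all lengths gives
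$$J-\tilde J\ge\xi\min(d,1)\,J/C.$$
Finally, (B.10) and the bound $\gamma\ge\frac12$ for $s\le1$ give $d\ge\min(s,1)/(CKL)$. Hence $J-\tilde J\ge P^{-3}\min(s,1)J$, and (H5) is strict. ∎

While $s\le P^{10}$, (B.7) gives $v\le1$, and (B.1) gives $t\le CLnv\le CL\sqrt{ns}$. Therefore
$$\text{the clock reaches }s=P^{10}\text{ at a time }t=o(N).\tag{B.14}$$

### B.2 From Weights to Predictions

**Lemma 7.** *Let $0<t\le t_{\max}$. If $d\ge4\bar a$ or $d\ge\bar a+2$, the model is accurate. If $a_\ell\ge d+2$, the length $\ell$ is captured.*

**Proof.** On a generic sequence, (A.2) ranks the ordinary token at position $j$ by the value $e^{\hat\sigma_j}+\rho e^{\hat\sigma_{j+1}}$. Absent tokens receive the value $0$.

By Proposition 6(c,d), there is $E=O(\varepsilon(\bar a+d))=o(1)$ such that the label's score is at least $d-E$ and all other scores lie in $[-E,\bar a+E]$. No ordinary token immediately precedes the label. Since $|\rho|\le2$, the label leads every other ordinary token in the sequence by at least
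$$e^{d-E}-e^{\bar a+E}-2(e^{\bar a+E}-e^{-E})=e^{-E}\big(e^d-3e^{\bar a+2E}+2\big).$$
This is positive if $d\ge\bar a+2$. It is also positive if $d\ge4\bar a$, because then $d>3(\bar a+2E)$, and $e^{3y}+2\ge3e^y$ for all $y$. In both cases the label's own value is positive, since $\rho\ge-o(1)$. So the model is accurate.

Now let $T=T_\ell$ and $|\ell_1-\ell|\ge2$. The middle token has value at least $(1-o(1))e^{a_\ell}$, and the label has value at most $3e^d$. This proves the second claim. ∎

## C Late Phase Analysis

Put $\mu=|\mathcal S|/K$ and $s_1=P^{10}$. We write $P^{O(1)}$ for a quantity between $P^{-C}$ and $P^C$.

### C.1 Proof of Theorem 1

**The value matrix.** For $s\ge P^9$, Proposition 6(c) gives $\alpha_\ell\ge1-1/P$. Hence $J=1-o(1)$ and $\tilde J=o(1)$. Integrating (B.1), we get for $s\ge s_1$
$$nv^2/2=(1+o(1))s,\qquad\rho=o(1).$$
By (B.1) and (B.14), $nv+e^v-1=(1+o(1))t$ for $t\ge N$. The function $Nv+e^v-1$ is increasing, convex and zero at $0$, so $v=(1+o(1))v_t$. Therefore
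$$s=(1+o(1))\,Nv_t^2/2\ge N/3\qquad(t\ge N).\tag{C.1}$$
For $t\ge N^2$ we have $nv=o(t)$, so $e^v=(1+o(1))t$. By Proposition 6(a), the loss is then $(1+o(1))ne^{-v}=(1+o(1))N/t$.

**Equalization.** For $s\ge s_1$, (B.2) and (B.3) become
$$a_\ell'=(1+o(1))\,q_\ell(T_\ell+e^{c_\ell})e^{-a_\ell-d},\qquad c_\ell'=-(1+o(1))\,q_\ell e^{c_\ell}e^{-a_\ell-d}.\tag{C.2}$$
At $s_1$, all of $a_\ell,c_\ell,d$ are $O(\log P)$ by (B.4). From then on $c_\ell$ decreases, and it stays above $-1$. Thus $(e^{a_\ell})'=P^{O(1)}e^{-d}$, and
$$e^{a_\ell}=P^{O(1)}\Big(1+\int_{s_1}^se^{-d}\,ds\Big).$$
In particular, $a_\ell-a_m=O(\log P)$ for all $\ell,m\in\mathcal S$.

Let $a_{\rm av}$ be the arithmetic mean of the $a_\ell$. By Lemma 5, $d=\mu a_{\rm av}$. Put $D=a_{\rm av}+d=(1+\mu)a_{\rm av}$. Since $\mu\le P$, (C.2) gives $D'=P^{O(1)}e^{-D}$. Hence $D=\log s+O(\log P)$, and for $s\ge s_1$
$$a_\ell=\frac{\log s}{1+\mu}+O(\log P),\qquad d=\frac{\mu\log s}{1+\mu}+O(\log P),\qquad c_\ell=O(\log P).\tag{C.3}$$

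**The prediction.** If $|\mu-1|\ge\nu$, then $|\mu-1|/(\mu+1)\ge\nu/3$. By (C.1) and the hypothesis on $t$, we have $\nu\log s\ge C_0\log P-1$. Take $C_0$ sufficiently large, and apply (B.5) and (C.3).

- If $\mu\ge1+\nu$, then on every sequence the score of position $\ell_1+2$ exceeds all others by $2\log P$.
- If $\mu\le1-\nu$, the same is true of position $\ell+2$ on every sequence of length $T_\ell$, $\ell\in\mathcal S$.

In either case, that position receives attention $1-O(1/P)$. Since $\rho=o(1)$, (A.2) shows that its token is the output, provided it is ordinary. ∎

### C.2 Proof of Theorem 2

Let $s_2=N^{1/3}$ and $s_3=N^{2/3}$. Since $\mu\le2$ and $\kappa_*$ is small, (C.3) shows that each $a_\ell$ grows by at least $\frac1{10}\log N$ on each of $[s_1,s_2]$ and $[s_2,s_3]$.

We first eliminate the echo. By (C.2),
$$(c_\ell-T_\ell e^{-c_\ell})'=-(1+o(1))\,a_\ell'.$$
Integrate from $s_1$, using $c_\ell(s_1)=O(\log P)$ and $c_\ell\ge-1$. For $s\ge s_2$ this gives $T_\ell e^{-c_\ell}\ge\frac1{20}\log N$. Thus $e^{c_\ell}=o(T_\ell)$, and
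$$(e^{a_\ell})'=(1+o(1))\,q_\ell T_\ell\,e^{-d}\qquad(s\ge s_2).\tag{C.4}$$

For $s\ge s_3$, the initial value $e^{a_\ell(s_2)}$ is $o(e^{a_\ell(s)})$. Hence $e^{a_\ell}=(1+o(1))q_\ell T_\ell\int_{s_2}^se^{-d}\,ds$. Taking logarithms and averaging over $\ell$,
$$a_\ell=a_{\rm av}+\log(q_\ell T_\ell/G)+o(1).$$
Substituting into (C.4) gives $a_\ell'=(1+o(1))Ge^{-D}$ for every $\ell$. Therefore
$$(e^D)'=(1+o(1))(1+\mu)G\qquad(s\ge s_3).$$
For $s\ge N/3$, we have $s_3=o(s)$ and $e^{D(s_3)}=N^{2/3}P^{O(1)}=o(Gs)$. It follows from (C.1) that
$$D=\log\big((1+\mu)Gs\big)+o(1)=D_t+o(1).$$
The formulas follow from $a_{\rm av}=D/(1+\mu)$ and $d=\mu a_{\rm av}$. The last assertion is Lemma 7. ∎

## D Transient Phase Analysis

Define a second clock
$$\tau=\frac12\Big(\max_m\frac{q_m}m\Big)\int_0^se^d\,ds\ \ge\ \frac s{2P^2}.$$
By (B.14) and (B.4), every value $\tau\le2$ is attained at a time $t=o(N)$, and $\bar a=O(\log P)$ at that time.

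In (B.2), we have $0\le\theta\le2$ and $e^{c_\ell}\le2e^{a_\ell}$. In particular, $T_\ell(T_\ell+\theta e^{c_\ell})\le(T_\ell+e^{c_\ell})^2$. Hence
$$\frac{(1-C\zeta)\,\omega_\ell}{(1+3e^{a_\ell+d}/M)^2}\ \le\ \frac{\mathrm d}{\mathrm d\tau}\big(1-e^{-a_\ell}\big)\ \le\ (1+C\zeta)\,\omega_\ell.\tag{D.1}$$

**Lemma 8 (Blow-up).** *Fix $\nu>0$, and let $0<f\le1$ with $f=N^{-o(1)}$. Suppose that at some time $d\le(\frac23-\nu)\log M$ and $\omega_\ell\tau\ge1+f$. Then $\ell$ is captured at that time.*

**Proof.** Put $d_*=(\frac23-\nu)\log M$ and $a_*=\frac23\log M$. Suppose that $a_\ell\le a_*$. Since $d\le d_*$ at all earlier times, the lower bound in (D.1) gives
$$(1-C\zeta)(1+f)\le\int_0^{a_*}e^{-y}\Big(1+\frac{3e^{y+d_*}}M\Big)^2dy\le1+6a_*M^{-1/3}+9M^{-2\nu}.$$
This is impossible, because $f=N^{-o(1)}$. So $a_\ell>a_*\ge d+2$, and Lemma 7 applies. ∎

### D.1 Proof of Theorem 3

**Part 1.** For sufficiently small $t$, (D.1) gives $a_\ell=(1+O(\zeta))\omega_\ell\tau$. By Lemma 5, $d/\bar a\ge(1-O(\zeta))/(RK)\ge4$. Lemma 7 applies.

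**Part 2.** We may assume $\nu\le\frac1{10}$. Put $d_0=(\frac23+\frac\nu2)\log M$. Let $t_0$ be the time at which $d=d_0$, or $t_{\max}$ if there is none. Define
$$h(y)=-\sum_\ell\log\big(1-\omega_\ell+\omega_\ell e^{-y}\big),\qquad y_f=\log(1/f)=o(\log M).$$
The function $h$ is increasing and concave, with $h(0)=0$, slope $1/R$ at $0$, and $h(y_f)=\Lambda_f$. In particular,
$$RK\le Ky_f/\Lambda_f=o(1).\tag{D.2}$$

*Before $t_0$.* Put $\zeta_1=N^{-\kappa_0/5}$, and define $y$ by $1-e^{-y}=(1-\zeta_1)\tau$. Consider the initial period in which $t\le t_0$ and $y\le y_f$. There $\tau\le2\min(y,1)$, so the upper bound in (D.1) gives
$$e^{-\bar a}\ge e^{-y}-2\zeta_1\tau\ge e^{-y}\big(1-4\zeta_1\min(y,1)/f\big).$$
Since $\zeta_1/f\to0$, we get $\bar a\le2y$, and hence $e^{\bar a+d}\le M^{3/4}$.

The lower bound in (D.1) now gives $1-e^{-a_\ell}\ge\omega_\ell(1-e^{-y})$. By Lemma 5, $Kd\ge h(y)$. As $h(y_f)>Kd_0$, the variable $y$ cannot reach $y_f$ by time $t_0$. These estimates therefore hold on all of $(0,t_0]$. By concavity,
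$$d\ge\frac{y\,\Lambda_f}{Ky_f}\ge8y\ge4\bar a.$$
So the model is accurate up to time $t_0$.

*After $t_0$.* By (B.3) and (B.4),
$$c_\ell\le c_\ell(t_0)+Ce^{-d_0}\bar a\le4y_f+o(1).$$
Thus $e^{c_\ell}\le T_\ell$, and (B.2) becomes
$$(e^{a_\ell})'\asymp q_\ell T_\ell\,e^{-d}\,\big(1+T_\ell e^{-a_\ell-d}\big)^{-2}.$$
The last factor lies between $M^{-2/3+\nu-o(1)}$ and $1$. Also $q_mT_m/(q_\ell T_\ell)\ge\omega_mM^{-o(1)}$. For all $\ell,m\in\mathcal S$, it follows that
$$(e^{a_m})'\ge\omega_m\,M^{-2/3}\,(e^{a_\ell})'.$$

Fix $t>t_0$, and choose $\ell$ with $a_\ell(t)=\bar a(t)$. Put $X=M^{-2/3}(e^{a_\ell(t)}-e^{a_\ell(t_0)})\ge0$. Integration gives
$$a_m\ge\log(1+\omega_mX)\ge\omega_m\log(1+X).$$
Summing over $m$, we obtain $\log(1+X)\le RKd$. Since $e^{a_\ell(t_0)}\le f^{-2}\le M^{2/3}$, we also have $e^{\bar a}\le M^{2/3}(1+X)$. By (D.2),
$$d-\bar a\ge(1-RK)\,d_0-\tfrac23\log M\ge2.$$
Lemma 7 shows that the model is accurate at time $t$.

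**Part 3.** Consider the time at which $\tau=1+f$. If $\omega_\ell\le1-\sqrt f$, the upper bound in (D.1) gives
$$a_\ell\le-\log\big(1-(1+2f)\omega_\ell\big)\le-\log\big(1-(1-f)\omega_\ell\big)+C\sqrt f\,\omega_\ell.$$
Since $\sum_\ell\omega_\ell\le2\Lambda_f$, these lengths contribute at most $(1+o(1))\Lambda_f$ to $Kd$. The remaining $o(K)$ lengths contribute $o(K\log P)=o(K\log M)$. Hence $d\le(\frac23-\frac\nu2)\log M$. By Lemma 8, any length with $\omega_\ell=1$ is captured. ∎

### D.2 Proof of Corollary 4

Here $|\mathcal S|=M$ and $\omega_\ell=M/\ell$.

**Late and early times.** We have $q_\ell T_\ell\asymp1$. For $M\le2K$ and $t\ge N$, Theorem 2 gives
$$d-a_\ell=\frac{M-K}{M+K}\,D_t+O(1),\qquad D_t\ge\log N-O(1).$$
For $M\ge2K$, use Theorem 1 and Remark 1 instead. This proves part 1 and the assertion about $[N,t_{\max}]$ in part 2. If $M\ge8K$, then $1/R\ge M\log2\ge5K$, and Theorem 3(1) gives accuracy at small times.

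**The relapse.** Let $M$ be as in part 2, and let $k=\lfloor\chi K\rfloor$ for a small constant $\chi$. Then $k/M=N^{-o(1)}$. Consider the time at which $\tau=1+2k/M$. By (D.1), $1-e^{-a_\ell}\le(M+3k)/\ell$. Hence
$$\sum_{\ell>M+3k}a_\ell\le\sum_{\ell=M+3k+1}^{2M-1}\log\frac\ell{\ell-M-3k}=\log\binom{2M-1}{M+3k}\le2M\log2.$$
The other $3k+1$ lengths contribute $O(k\log P)$. For $\chi$ small enough in terms of $\nu$ and $\kappa_0$, Lemma 5 gives
$$d\le\tfrac23(1-\nu)\log K+O(\chi\log P)\le\big(\tfrac23-\tfrac\nu3\big)\log M.$$
Every $\ell\le M+k$ in $\mathcal S$ has $\omega_\ell\tau\ge1+k/(2M)$. By Lemma 8, all $k+1\ge\chi K$ of these lengths are captured.

**No relapse.** Take $f=1/\log N$. Comparing the sum with an integral, and using monotone convergence,
$$\frac{\Lambda_f}M\ge\int_1^2\log\frac y{y-1+f}\,dy=2\log2-o(1).$$
Since $M/\log M$ is increasing, the hypothesis of part 3 implies $\Lambda_f\ge(\frac23+\frac\nu3)K\log M$. Theorem 3(2) completes the proof. ∎
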